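# THE DIMENSION OF FEASIBLE REGIONS WITH GEOMETRICALLY DERIVABLE SETS

Claude

*Autonomous unpublished manuscript*

Abstract. We prove a preimage theorem for constraint systems $x\in A$, $F(x)\in B+y$, where $F\colon R^n\to R^m$ is locally Lipschitz and $A$, $B$ are closed Lipschitz manifolds, for instance closed convex sets. We assume that at every feasible point the system is metrically regular, $F$ is directionally differentiable and the two sets are geometrically derivable. With $d=\dim A+\dim B-m$, the feasible set is then countably $d$-rectifiable, and it is a Lipschitz manifold near each point of a dense open subset. The dimension there is exactly $d$ unless $y$ lies in a countably $(m-3)$-rectifiable set, and $m-3$ is sharp. Conversely, after four variables are added, every nonempty closed set which is everywhere geometrically derivable is the solution set of three such equations. Neither number can be lowered.

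2020 *Mathematics Subject Classification.* 49J52, 49J53, 90C31, 28A75.

*Key words and phrases.* metric regularity, geometric derivability, tangent cones, rectifiability, Hopf map.

**1 Introduction** A smooth system of $m$ equations in $n$ unknowns with surjective derivative has two basic properties. By Liusternik's theorem, the tangent vectors to its solution set are the solutions of the linearized system. By the implicit function theorem, the solution set is a manifold of dimension $n-m$.

The first property extends far beyond smooth equations. Consider

$$\mathcal D_y=\{x\in A: F(x)\in B+y\},\tag{1}$$

where $A\subset R^n$ and $B\subset R^m$ are closed and $F$ is locally Lipschitz. Sekiguchi and Takahashi [13] proved that linearization gives the exact tangent cone at each point where the system is metrically regular, $F$ is directionally differentiable and $A$, $B$ are geometrically derivable. We call such a point *qualified*.

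Much less is known about the second property. Almost every level set of a Lipschitz mapping is rectifiable of dimension $n-m$ in the measure theoretic sense [5], [1], [4], but this says nothing about a given right-hand side. Metric regularity alone does not help: Csörnyei [3] constructed a metrically regular Lipschitz mapping of $R^3$ onto $R^2$ with a level set containing a plane. There are positive results for mappings defined on the plane [2], [11]. For square systems, Fusek [6] proved that qualified solutions are isolated.

In this paper we show that the hypotheses of [13] control the feasible set itself, in every finite dimension. Suppose all points of $\mathcal D_y$ are qualified. Let $d$ be the integer part of $\dim A+\dim B-m$, with dimension understood in the local Assouad sense. Then $\mathcal D_y$ is covered by countably many Lipschitz graphs of dimension at most $d$. Outside countably many graphs of lower dimension, its tangent cone is a $d$-dimensional subspace (Theorem 6). Moreover $\mathcal D_y$ is locally a Lipschitz graph on a dense open subset, and it is Clarke regular on a residual subset (Theorem 8).

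These local graphs can have dimension less than $d$. Our main result, Theorem 12, shows how rarely this happens when $A$ and $B$ are Lipschitz manifolds: the exceptional values of $y$ form a countably $(m-3)$-rectifiable set. Thus there are none for $m\le2$ and at most countably many for $m=3$. The bound is sharp.

Finally we prove a converse. For $m\ge3$, a nonempty closed subset of a subspace of dimension $n-m-1$ is the solution set of $m$ equations, with all solutions qualified, if and only if it is everywhere geometrically derivable (Theorem 13). We do not characterize feasible sets in arbitrary position. We do determine the possible Hausdorff dimensions of solution sets of equations, for $m\le3$ and, under one more differentiability assumption, for all $m$.

**2 Preliminaries** Let $X=R^n$ and $Y=R^m$ with $m\ge1$. We write $\delta_C$ for the distance function of a set $C$ and $P_U$ for the orthogonal projection onto a subspace $U$. Convergence of closed sets means locally uniform convergence of their distance functions. Every sequence of closed sets containing $0$ has a convergent subsequence. We refer to [12] for these facts, for Clarke regularity, and for the tangent, regular normal and limiting normal cones $T_C$, $\widehat N_C=T_C^\circ$ and $N_C$.

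A closed set $C$ is *geometrically derivable* at $x\in C$ if $t^{-1}(C-x)$ converges as $t\searrow0$. Equivalently,

$$\delta_C(x+w)=\delta_{T_C(x)}(w)+o(|w|).\tag{2}$$

A set is *countably $j$-rectifiable* if it is covered by countably many graphs of Lipschitz mappings $U\to U^\perp$, where the $U$ are subspaces of dimension at most $j$. No exceptional null set is allowed. Such a set is countable if $j=0$ and empty if $j<0$. By Lipschitz extension, a set lies in one graph over $U$ if any two of its points satisfy $\delta_U(p-p')\le\frac12|p-p'|$.

We denote by $\dim C$ the local Assouad dimension. It is the infimum of the numbers $s$ with the following property: for each bounded $C'\subset C$ there is $c$ such that, for $0<r\le R$, the part of $C'$ in any ball of radius $R$ is covered by at most $c(R/r)^s$ balls of radius $r$. This dimension is at least the Hausdorff dimension, is bi-Lipschitz invariant and is subadditive under products. A uniform covering bound passes to limits of sets, up to a change of $c$. For a cone, scaling shows that one constant works on the whole cone.

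A *Lipschitz manifold* of dimension $a$ is a set which is locally bi-Lipschitz homeomorphic to an open subset of $R^a$ or of a closed half-space of $R^a$. Its dimension in the above sense is $a$. Examples are closed convex sets and graphs of maximal monotone mappings, such as complementarity sets.

Let $A$, $B$, $F$ be as in (1). Put $S(x)=F(x)-B$ for $x\in A$ and $S(x)=\emptyset$ otherwise, so that $\mathcal D_y=S^{-1}(y)$.

**Definition.** A point $x\in\mathcal D_y$, or the pair $z=(x,y)$, is *qualified* if the following hold:

(a) the directional derivative $F'(x;w)$ exists for all $w$;

(b) $A$ and $B$ are geometrically derivable at $x$ and $F(x)-y$ respectively;

(c) $S$ is *metrically regular* at $x$ for $y$, that is, for some $\kappa$ we have $\delta_{S^{-1}(y')}(x')\le\kappa\,\delta_{S(x')}(y')$ for all $(x',y')$ near $z$.

We call $y$ a *regular value* if every point of $\mathcal D_y$ is qualified.

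**Theorem 1 ([13, Theorem 5]).** *If $x\in\mathcal D_y$ is qualified, then $\mathcal D_y$ is geometrically derivable at $x$ and*

$$T_{\mathcal D_y}(x)=\{w\in T_A(x):F'(x;w)\in T_B(F(x)-y)\}.$$

We work with the closed set $M=\operatorname{gph}S$ and its tangent cones $K_z=T_M(z)$. Call a closed set $K\subset X\times Y$ *$\kappa$-open* if for all $(w,v)\in K$ and $v'\in Y$ there is $w'$ with $(w',v')\in K$ and $|w'-w|\le\kappa|v'-v|$. This property passes to limits.

For a closed cone $K$, the set $L(K)=\{p:K+p=K\}$ is a subspace contained in $K$. When $K\subset X\times Y$, we put

$$K^0=\{w:(w,0)\in K\},\qquad V(K)=\{w:(w,0)\in L(K)\},$$

and we let $W(K)$ be the projection of $L(K)$ to $Y$. Thus $\dim L(K)=\dim V(K)+\dim W(K)$.

**Lemma 2.** *Let $z=(x,y)$ be qualified. Then $M$ is geometrically derivable at $z$, the cone $K_z$ is a bi-Lipschitz image of $T_A(x)\times T_B(F(x)-y)$, and $K_z^0=T_{\mathcal D_y}(x)$. In particular $\dim K_z\le\dim A+\dim B$. There is $\kappa$ such that $K_{z'}$ is $\kappa$-open for all qualified $z'$ near $z$.*

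*Proof.* The set $M$ is the image of $A\times B$ under the involution $(x,b)\mapsto(x,F(x)-b)$. Since $F$ is locally Lipschitz, the rescalings of this mapping and of its inverse converge locally uniformly to the bi-Lipschitz involution $(w,v)\mapsto(w,F'(x;w)-v)$. Together with Theorem 1, this gives all assertions but the last.

By (c), for $(x',y')\in M$ near $z$ and $y''$ near $y$ there is $(x'',y'')\in M$ with $|x''-x'|\le\kappa|y''-y'|$. Rescale about $z'$ and pass to the limit. □

The closed cones in $X\times Y$ form a separable metric space under $\rho(K,K')=\max_{|p|\le1}|\delta_K(p)-\delta_{K'}(p)|$. For $\eta,r>0$ define the closed set

$$M(K,\eta,r)=\{z\in M:\ |\delta_M(z+p)-\delta_K(p)|\le\eta|p|\ \text{ whenever }|p|\le r\}.$$

It is contained in $M(K',\eta+\rho(K,K'),r)$. For qualified $z$, (2) gives

$$\begin{aligned}\rho(K_z,K)<\eta&\ \Longrightarrow\ z\in M(K,\eta,r)\text{ for all small }r,\\ z\in M(K,\eta,r)&\ \Longrightarrow\ \rho(K_z,K)\le\eta.\end{aligned}\tag{3}$$

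**3 Tangent and normal spaces to feasible sets** For square systems the following is known; see also [8, Chapter 5].

**Theorem 3 ([6]).** *If a locally Lipschitz mapping $F\colon R^m\to R^m$ is directionally differentiable and metrically regular at $x$, then $x$ is isolated in $F^{-1}(F(x))$.*

We extend this to the system (1). The next two lemmas use cone splitting and dimension reduction, which are standard ideas in the stratification of singular sets; see [15], and [16] for convex functions.

**Lemma 4.** *For each closed cone $K\subset X\times Y$ and $\varepsilon>0$ there is $\eta>0$ with the following property. If $z,z'\in M(K,\eta,r)$ and $|z'-z|\le\eta r$, then*

$$\delta_{L(K)}(z'-z)\le\varepsilon|z'-z|.$$

*If in addition $z=(x,y)$ and $z'=(x',y)$, then $\delta_{V(K)}(x'-x)\le\varepsilon|x'-x|$.*

*Proof.* Write $z'-z=te$ with $t>0$ and $|e|=1$. Estimating $\delta_M(z'+tp)=\delta_M(z+t(p+e))$ from each of the two points gives

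$$|\delta_K(p+e)-\delta_K(p)|\le\eta(2|p|+1)\qquad\text{if } |p|+1\le1/\eta.$$

As $\eta\to0$, every cluster point $e$ of such unit vectors satisfies $\delta_K(\cdot+e)=\delta_K$, and so lies in $L(K)$. In the second case it also lies in $X\times\{0\}$. Compactness of the unit sphere finishes the proof. □

**Lemma 5.** *Let $K$ be a $\kappa$-open closed cone and $d$ an integer with $\dim K<m+d+1$. Then $\dim V(K)\le d$. If equality holds, then $K^0=V(K)$.*

*Proof.* A nonempty $\kappa$-open set which is invariant under a subspace $U\times\{0\}$ projects onto $U\times Y$. Its Hausdorff dimension is therefore at least $\dim U+m$. Applying this to $K$ gives the first assertion.

Suppose $w\in K^0\setminus V(K)$ and put $e=(w,0)$. The sets $K-je$, $j=1,2,\dots$, contain $0$, so a subsequence converges to a set $K'$. This set is $\kappa$-open, is invariant under $V(K)\times\{0\}$, and satisfies $\dim K'\le\dim K$. If $p_j\in K-je$ and $p_j\to p$, then for each real $s$ and large $j$,

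$$K-je\ \ni\ (1+s/j)(p_j+je)-je\ \longrightarrow\ p+se.$$

Hence $K'$ is also invariant under $Re$. It follows that $\dim V(K)+1+m\le\dim K'<m+d+1$, so $\dim V(K)<d$. □

**Theorem 6.** *Let $d$ be the integer part of $\dim A+\dim B-m$. For every $y$, the qualified points of $\mathcal D_y$ form a countably $d$-rectifiable set. At all of them except a countably $(d-1)$-rectifiable subset, $T_{\mathcal D_y}(x)=V(K_{(x,y)})$ and this subspace has dimension $d$.*

*Proof.* We show for each $j$ that the qualified $x\in\mathcal D_y$ with $\dim V(K_{(x,y)})\le j$ form a countably $j$-rectifiable set. By Lemmas 2 and 5, the cases $j=d$ and $j=d-1$ give the theorem.

For each closed cone $K$ with $\dim V(K)\le j$, take $\eta$ from Lemma 4 with $\varepsilon=1/2$. Countably many of the open balls with centers $K_i$ and radii $\eta_i$ so obtained cover these cones. By (3), each pair $(x,y)$ in question lies in $M(K_i,\eta_i,1/l)$ for some $i$ and some positive integer $l$. Divide the set of $x$ belonging to given $i,l$ into countably many pieces of diameter at most $\eta_i/l$. By Lemma 4, each piece lies in a Lipschitz graph over $V(K_i)$. □

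For $d=0$ the tangent cone is $\{0\}$ at every qualified point, and we recover Theorem 3. We also obtain the dimension inequality for transversal intersections.

**Corollary 7.** *Let $C_1,C_2\subset R^n$ be closed. Suppose that at each common point $x$ both sets are geometrically derivable and $N_{C_1}(x)\cap-N_{C_2}(x)=\{0\}$. Then $C_1\cap C_2$ is countably $d$-rectifiable, where $d$ is the integer part of $\dim C_1+\dim C_2-n$.*

*Proof.* Take $A=C_1$, $B=C_2$ and the identity for $F$. The condition on normal cones gives (c) by the Mordukhovich criterion [12, Chapter 9]. □

Derivability cannot be omitted. The graph of the mapping in [3] and $R^3\times\{0\}$ are transversal three-dimensional Lipschitz manifolds in $R^5$, and their intersection contains a plane.

We next find open pieces of $\mathcal D_y$ which are full graphs. Let $y$ be a regular value. Call $x\in\mathcal D_y$ *uniform* if for every $\eta>0$ there is $r>0$ such that

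$$(x',y)\in M(K_{(x,y)},\eta,r)\quad\text{for all }x'\in\mathcal D_y\text{ with }|x'-x|\le r.$$

**Theorem 8.** *Let $y$ be a regular value. The uniform points form a residual, hence dense, subset of $\mathcal D_y$. Let $x$ be uniform and $V=V(K_{(x,y)})$. Near $x$, the set $\mathcal D_y$ is the graph of a Lipschitz mapping $\varphi$ from a neighborhood of $P_Vx$ in $V$ into $V^\perp$, with strict derivative $0$ at $P_Vx$. In particular $\mathcal D_y$ is Clarke regular at $x$ and $T_{\mathcal D_y}(x)=V$.*

*Proof.* Fix $\eta>0$ and a dense sequence of cones $K_i$. By (3), the closed sets $\{x:(x,y)\in M(K_i,\eta/2,1/l)\}$ cover $\mathcal D_y$. By Baire's theorem, the union $O_\eta$ of their relative interiors is dense in $\mathcal D_y$. If $x$ lies in one of these interiors, then $\rho(K_{(x,y)},K_i)\le\eta/2$, so $x$ satisfies the defining condition for this $\eta$. Thus every point of $\bigcap_jO_{1/j}$ is uniform.

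Let $x$ be uniform and $P=P_V$. Lemma 4 gives

$$\delta_V(x'-x'')=o(|x'-x''|)\qquad\text{as }x',x''\to x\text{ in }\mathcal D_y.\tag{4}$$

By (3), we also have $K_{(x',y)}\to K_{(x,y)}$ as $x'\to x$ in $\mathcal D_y$. If these two cones are within distance $\eta$ and $v\in V$ is a unit vector, then $K_{(x',y)}$ has a point within $\eta$ of $(v,0)$. By $\kappa$-openness, $T_{\mathcal D_y}(x')=K^0_{(x',y)}$ then has a point within $(1+\kappa)\eta$ of $v$.

We can therefore choose $r>0$ so that the set $N=\{x'\in\mathcal D_y:|x'-x|\le r\}$ has two properties. First, $|x'-x''|\le2|Px'-Px''|$ on $N$. Second, for $x'\in N$ and each unit $v\in V$ there is $w\in T_{\mathcal D_y}(x')$ with $\langle w,v\rangle>0$.

Let $p\in V$ with $|p-Px|<r/4$, and let $x'$ minimize $|Px'-p|$ over $N$. Then $|x'-x|\le4|p-Px|<r$. If $Px'\ne p$, the second property gives a tangent direction at $x'$ along which $|P\cdot-p|$ decreases, a contradiction. So $P$ maps $N$ injectively onto a neighborhood of $Px$, with Lipschitz inverse. This defines $\varphi$, and (4) says that its strict derivative at $Px$ is $0$. □

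This yields an exact formula for regular normal vectors, with no condition on convex hulls.

**Corollary 9.** *Let $y$ be a regular value. Suppose $x\in\mathcal D_y$ is uniform or lies outside the exceptional set of Theorem 6. Then $\widehat N_{\mathcal D_y}(x)=V(K_{(x,y)})^\perp$. If $F$ is differentiable at $x$, then*

$$\widehat N_{\mathcal D_y}(x)=L(T_A(x))^\perp+\nabla F(x)^*L(T_B(F(x)-y))^\perp.$$

*Proof.* In both cases $T_{\mathcal D_y}(x)=V(K_{(x,y)})$. If $F$ is differentiable at $x$, the limiting involution in Lemma 2 is linear, so this subspace is $L(T_A(x))\cap\nabla F(x)^{-1}L(T_B(F(x)-y))$. Take orthogonal complements. □

**4 Feasible sets of exact dimension** We now let $y$ vary. The first step is a theorem of Sard type. Information on secant directions alone does not give such a theorem, because a secant nearly parallel to $X$ says nothing about the direction in which $y$ changes. We use the full graphs of Theorem 8 to move the relevant points into countably many transversal slices, where such secants do not occur.

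**Proposition 10.** *Let $E_j$ be the set of regular values $y$ for which $\mathcal D_y$ has a uniform point $x$ with $\dim W(K_{(x,y)})\le j$. Then $E_j$ is countably $j$-rectifiable.*

*Proof.* Let $K$ be a closed cone with $\dim W(K)\le j$, and let $L'$ be the orthogonal complement of $V(K)\times\{0\}$ in $L(K)$. The projection to $Y$ maps $L'$ isomorphically onto $W(K)$. Hence, for small $\varepsilon>0$, every unit vector $(u,v)$ within $\varepsilon$ of $L'$ satisfies $\delta_{W(K)}(v)\le\frac12|v|$. If $u\perp V(K)$, the distances from $(u,v)$ to $L'$ and to $L(K)$ agree. So Lemma 4 gives $\eta_K>0$ such that

$$\delta_{W(K)}(y'-y)\le\tfrac12|y'-y|\tag{5}$$

whenever $(x,y),(x',y')\in M(K,\eta_K,r)$ are within $\eta_Kr$ of each other and $P_{V(K)}x=P_{V(K)}x'$.

The pairs $(K,P_{V(K)})$ form a separable metric space. So there are countably many of these cones $K_i$, with $V_i=V(K_i)$ and $\eta_i=\eta_{K_i}$, such that every such $K$ satisfies

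$$\rho(K,K_i)<\eta_i/2,\qquad\|P_{V(K)}-P_{V_i}\|<1$$

for some $i$.

Let $y\in E_j$, take a corresponding uniform point $x$, and choose $i$ for $K=K_{(x,y)}$. By uniformity, there is a positive integer $l$ such that $(x',y)\in M(K_i,\eta_i,1/l)$ for all $x'\in\mathcal D_y$ near $x$. The projection $P_{V_i}$ maps $V(K)$ isomorphically onto $V_i$. Hence, with $\varphi$ as in Theorem 8, the mapping $p\mapsto P_{V_i}(p+\varphi(p))$ has an invertible strict derivative at $P_{V(K)}x$ and is open there. We may therefore choose such an $x'$ with $P_{V_i}x'$ in a countable dense subset of $V_i$ fixed in advance.

Classify the chosen pairs $(x',y)$ by $i$, $l$ and $P_{V_i}x'$. Divide each class into countably many pieces of diameter at most $\eta_i/l$. By (5), the values $y$ from one piece lie in a Lipschitz graph over $W(K_i)$. □

The second step is topological.

**Lemma 11.** *Let $K$ be a $\kappa$-open closed cone which is homeomorphic to $R^N$ or to a closed half-space of $R^N$. If $K^0=V(K)$ and $\dim W(K)\ge m-2$, then $\dim V(K)\ge N-m$.*

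*Proof.* Write $L,V,W$ for $L(K),V(K),W(K)$, and let $\mu=m-\dim W\le2$. The mapping

$$q\colon K\to W^\perp,\qquad q(w,v)=P_{W^\perp}v,$$

is open, surjective, positively homogeneous and invariant under translations by $L$. If $q(w,v)=0$, subtracting an element of $L$ from $(w,v)$ gives an element of $K^0\times\{0\}\subset L$. Thus $q^{-1}(0)=L$.

Suppose $\dim V<N-m$. Then $c:=N-\dim L\ge\mu+1$. If $\mu=0$, then $K=L$, which contradicts invariance of dimension. So $\mu\in\{1,2\}$.

Translations by $L$ are homeomorphisms of the manifold $K$. Hence $L$ lies either in its boundary or in its interior. In the first case $K\setminus L$ is contractible. In the second case $L\cup\{\infty\}$ is an embedded sphere of dimension $\dim L$ in the one-point compactification $S^N$ of the interior. Its complement has the homology of $S^{c-1}$ [7, Proposition 2B.1]. The same is true of $K\setminus L$, since a manifold is homotopy equivalent to its interior. In either case $K\setminus L$ is connected, and $H_1(K\setminus L)=0$ if $\mu=2$.

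If $\mu=1$, then $q$ maps this connected set onto $R\setminus\{0\}$, which is impossible.

If $\mu=2$, we can write $q=|q|e^{i\theta}$ with a continuous real function $\theta$ on $K\setminus L$. For $p\in K\setminus L$, the function $q/|q|$ is constant on the connected set $\{tp:t>0\}+L$, and hence so is $\theta$. Each of these sets meets the compact set of unit vectors in $K\cap L^\perp$. Thus $\theta$ attains a maximum on $K\setminus L$. At a maximum point $q$ is not open, a contradiction. □

**Theorem 12.** *Let $A$, $B$ be closed Lipschitz manifolds, let $F$ be locally Lipschitz, and put $d=\dim A+\dim B-m$. There is a countably $(m-3)$-rectifiable set $E\subset Y$ such that, for every regular value $y\notin E$, a dense open subset of $\mathcal D_y$ is a $d$-dimensional Lipschitz manifold without boundary. For these $y$, every nonempty open subset of $\mathcal D_y$ has Hausdorff dimension $d$. The set $E$ is empty if $m\le2$ and countable if $m=3$.*

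*Proof.* Take $E=E_{m-3}$. Let $y\notin E$ be a regular value and $x$ a uniform point of $\mathcal D_y$. Rescale a chart of $A$ at $x$. By the Arzelà–Ascoli theorem and derivability, a subsequence converges to a bi-Lipschitz mapping of a Euclidean space or half-space onto $T_A(x)$. The same applies to $B$. By Lemma 2, $K=K_{(x,y)}$ is therefore homeomorphic to $R^{m+d}$ or to a closed half-space of it.

Theorem 8 gives $K^0=V(K)$, and $y\notin E$ gives $\dim W(K)\ge m-2$. By Lemmas 5 and 11, $\dim V(K)=d$. The union of the graph neighborhoods in Theorem 8 is the required dense open subset. The upper bound for the Hausdorff dimension comes from Theorem 6. □

**Remark.** The manifold assumption cannot be dropped. For the double cone $A=\{x_1^2+x_2^2=x_3^2\}$ with $B=\{0\}$ and $F(x)=x_3$, the value $0$ is regular and $d=m=1$, but $\mathcal D_0$ is a point.

**5 Geometrically derivable sets as feasible sets** In this section $A=X$, $B=\{0\}$, $d=n-m$ and $\mathcal D=F^{-1}(0)$. We use the cone over the Hopf map, a classical source of isolated zeros [10, §11]:

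$$H\colon\mathbb C^2\to\mathbb C\times R,\qquad H(a,b)=\frac{(2a\bar b,\ |a|^2-|b|^2)}{\sqrt{|a|^2+|b|^2}},\qquad H(0)=0.$$

It is surjective, positively homogeneous and smooth away from $0$. Hence it is Lipschitz and everywhere directionally differentiable. It satisfies $|H(p)|=|p|$ and $H(e^{i\theta}p)=H(p)$.

For unit vectors $p,p'$ whose Hermitian product has modulus $c$, we have $\langle H(p),H(p')\rangle=2c^2-1\le c$. We may rotate $p'$ so that this product equals $c$. By homogeneity it follows that

$$\text{for all }p,y\text{ there is }p'\text{ with }H(p')=y\text{ and }|p'-p|\le|H(p)-y|.\tag{6}$$

Let $n>m\ge3$ and consider $F(x,p,u)=(H(p),u)$ on $R^{d-1}\times\mathbb C^2\times R^{m-3}$. By (6), every value is regular. For $y\in\{0\}\times R^{m-3}$ the set $\mathcal D_y$ has dimension $d-1$. So the number $m-3$ in Theorem 12 is sharp.

A modification of this mapping gives a converse to Theorem 1.

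**Theorem 13.** *Let $n>m\ge3$ and let $Z\subset R^{d-1}$ be nonempty and closed. The following are equivalent:*

(i) *$Z$ is geometrically derivable at each of its points;*

(ii) *$Z\times\{0\}=F^{-1}(0)$ for a locally Lipschitz $F\colon R^n\to R^m$ having $0$ as a regular value;*

(iii) *$Z\times\{0\}=F^{-1}(0)$ for a Lipschitz, everywhere directionally differentiable $F\colon R^n\to R^m$ with $\delta_{F^{-1}(y)}(\xi)\le12|F(\xi)-y|$ for all $\xi$ and $y$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 1. Assume (i). On $R^{d-1}\times R\times R\times\mathbb C\times R^{m-3}$ define

$$\begin{aligned}\Pi(x,s,t,b)&=\big(|t|+|b|-|s|-\delta_Z(x)+it,\ b\big),\\ F(x,s,t,b,u)&=\big(H(\Pi(x,s,t,b)),\ u\big).\end{aligned}\tag{7}$$

Then $F$ is Lipschitz and its zero set is $Z\times\{0\}$. The function $\delta_Z$ is directionally differentiable on $Z$ by (2), and off $Z$ because $\delta_Z^2-|\cdot|^2$ is concave. By the chain rule for Lipschitz mappings, $F$ is directionally differentiable everywhere.

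It suffices to prove the estimate for $H\circ\Pi$. Put $g(a,b)=\operatorname{Re}a-|\operatorname{Im}a|-|b|$. This function is $\sqrt3$-Lipschitz, and

$$g(\Pi(x,s,t,b))=-|s|-\delta_Z(x)\le0.$$

Let $p=\Pi(x,s,t,b)$, $y\in R^3$ and $\varepsilon=|H(p)-y|$. Take $p'=(a',b')$ from (6), so that $g(p')\le\sqrt3\,\varepsilon$.

Suppose $g(p')>0$. Then $a'=|a'|e^{\pm i\alpha}$ with $0\le\alpha<\pi/4$, and $|p'|\le\sqrt2|a'|$. Multiply $p'$ by unit complex numbers so as to increase $\alpha$. This preserves $H$. As long as it is positive, $g=|a'|(\cos\alpha-\sin\alpha)-|b'|$ decreases at rate at least $|a'|$. So it reaches $0$ along an arc of length at most $\sqrt2\,g(p')$. Whatever the sign of $g(p')$, we thus find $p''=(a'',b'')$ with

$$H(p'')=y,\qquad g(p'')\le0,\qquad|p''-p|\le(1+\sqrt6)\varepsilon\le4\varepsilon.$$

The quantity $|s|+\delta_Z(x)$ can be given any nonnegative value by moving $(x,s)$ a distance no larger than the change. To raise it, increase $|s|$. To lower it, first decrease $|s|$ and then move $x$ towards a nearest point of $Z$. In this way choose $(x'',s'')$ with $|s''|+\delta_Z(x'')=-g(p'')$, and put $t''=\operatorname{Im}a''$. Then $\Pi(x'',s'',t'',b'')=p''$, and the total displacement is at most $(1+\sqrt3)|p''-p|\le12\varepsilon$. □

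Thus three equations and four added variables describe every nonempty, closed, everywhere derivable set. To see that these numbers are optimal we use the Brouwer degree and three known facts.

- A Lipschitz mapping $R^2\to R^2$ with $\kappa$-open graph has discrete level sets [2, Proposition 4.3].
- A continuous open mapping between surfaces whose level sets contain no nontrivial continuum is a branched covering (Stoïlow's theorem; see [9]).
- A continuous open mapping $R^m\to R^m$ with discrete level sets has nonzero local degree at each point [14].

**Lemma 14.** *Let $x\in\mathcal D$ be qualified and suppose $V=V(K_{(x,0)})$ has dimension $d$. Assume that $m\le3$ or that $F'(x;\cdot)$ is directionally differentiable. Then for small $t>0$ and all sufficiently small $p\in V$, the mapping $u\mapsto F(x+p+u)$ has nonzero degree over $0$ on the ball $\{u\in V^\perp:|u|<t\}$.*

*Proof.* Let $G$ be the restriction of $F'(x;\cdot)$ to $V^\perp\cong R^m$. It is Lipschitz and positively homogeneous. Its graph is $\kappa$-open, because $F'(x;\cdot)$ is invariant under $V$. By Lemma 5 it vanishes only at $0$. For small $t$ and then small $p$, we have $|F(x+p+u)-G(u)|<|G(u)|$ on $|u|=t$. So it suffices to show that $G$ has nonzero degree.

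If $G$ is directionally differentiable, its level sets are discrete by Theorem 3, and [14] applies.

Otherwise $m\le3$. Let $\psi=G/|G|$ on $S^{m-1}$. Solving $G(u')=|G(u)|e$ for unit $e$ near $\psi(u)$ and normalizing $u'$ shows that $\psi$ is open at a uniform linear rate. For $m=1$, it is surjective. For $m=2$, its lift to $R$ is open and hence strictly monotone. In both cases the degree is nonzero.

Let $m=3$ and suppose a level set of $\psi$ contains a nontrivial continuum. Rescale $\psi$ in charts about a point of this continuum. A subsequence converges to a Lipschitz mapping of $R^2$ with $\kappa'$-open graph, for some $\kappa'$, whose zero set meets every circle about $0$. This contradicts [2]. By Stoïlow's theorem $\psi$ is a branched covering of $S^2$, so its degree is nonzero. □

**Corollary 15.** *Let $Z\subsetneq R^k$ be closed with nonempty interior. Suppose $Z\times\{0\}=F^{-1}(0)$ for a locally Lipschitz $F\colon R^k\times R^l\to R^m$ having $0$ as a regular value. Then $m\ge3$ and $l\ge4$.*

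*Proof.* Theorem 6 gives $l\ge m$, and Theorem 12 gives $l=m$ if $m\le2$. So it remains to exclude $l=m\le3$. In that case $d=k$, and Theorem 6 gives a feasible point with $V=R^k\times\{0\}$. The degree of $F(p,\cdot)$ on a ball about $0$ is defined for every $p\in R^k$ and is independent of $p$. By Lemma 14 it is nonzero. Hence $Z=R^k$, a contradiction. □

**Corollary 16.** *Let $n>m$. Consider the locally Lipschitz mappings $F\colon R^n\to R^m$ for which $0$ is a regular value and $\mathcal D\ne\emptyset$. If $m\ge4$, require also that $F'(x;\cdot)$ be directionally differentiable for each $x\in\mathcal D$. The set of possible Hausdorff dimensions of $\mathcal D$ is*

$$\{d\}\quad\text{if }m\le2,\qquad\qquad[0,d-1]\cup\{d\}\quad\text{if }m\ge3.$$

*Proof.* Linear mappings give $d$, and Theorem 12 settles $m\le2$. Let $m\ge3$. By Theorem 6 the Hausdorff dimension is at most $d$, and if it exceeds $d-1$, then $\dim V=d$ at some feasible point. By Lemma 14, $P_V\mathcal D$ then has interior in $V$, so the dimension is $d$.

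For the remaining values,y take a nonempty compact $Z_0\subset R^{d-1}$ of the required Hausdorff dimension. Add a set which is locally finite in the complement of $Z_0$ and so fine that the union $Z$ satisfies $\delta_Z\le\delta_{Z_0}^2$. Then $Z$ is closed and has the same Hausdorff dimension. It is everywhere derivable, with tangent cone $R^{d-1}$ on $Z_0$ and $\{0\}$ elsewhere. Take $F$ from (7). Its directional derivative at $(x,0)\in\mathcal D$ is given by (7) with $T_Z(x)$ in place of $Z$, and so is again directionally differentiable. □

We do not decide whether the extra assumption for $m\ge4$ can be removed.

The last construction also shows the limits of Theorem 8. Let $n=5$, $m=3$, and let $Z_0\subset R$ be a Cantor set of positive length. The dense open manifold part of $\mathcal D=Z\times\{0\}$ consists of countably many isolated points, while its complement carries all the length. At a point $\bar x$ of this complement,

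$$T_{\mathcal D}(\bar x)=R\times\{0\},\qquad\widehat N_{\mathcal D}(\bar x)=\{0\}\times R^4,\qquad N_{\mathcal D}(\bar x)=R^5.$$

So limiting normals give no optimality condition at $\bar x$, whereas regular normals force the first partial derivative of a smooth objective to vanish if $\bar x$ is a local minimum. This holds although $\mathcal D$ contains no nonconstant curve.
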